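# The Exact Strong Converse Exponent of Quantum Soft Covering with Random Constant Composition Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How quickly does quantum soft covering fail when a random constant composition codebook is too small? Cheng and Gao proved that, below the mutual information, the expected trace distance to the average output of the ensemble tends to one exponentially fast. Their exponent for i.i.d. codebooks was recently shown to be exact. We show that their constant composition exponent is not: the true exponent can exceed it by a factor arbitrarily close to two, and never by more. We determine the true exponent at every rate and every rational composition, for every classical-quantum channel with finite input alphabet and finite-dimensional output. It is given by a single-copy variational formula over matrix polynomials of unbounded degree. For pure outputs it reduces to the Augustin random coding exponent, and for commuting outputs to the Cheng–Gao exponent with a tilted prior. For a family of noncommuting qubit channels, tilting falls short at every rate below the mutual information.

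## 1. Introduction

Let $x\mapsto\rho_x$ be a classical-quantum (c-q) channel with finite input alphabet $\mathcal X$ and finite-dimensional output, and let $p$ be a rational distribution on $\mathcal X$. A random constant composition codebook consists of $M$ words $x^n(1),\dots,x^n(M)$ drawn independently and uniformly from the type class $T_p^n$. Its purpose is to imitate the state
$$\breve\rho_n:=\frac1{|T_p^n|}\sum_{x^n\in T_p^n}\rho_{x^n},\qquad \rho_{x^n}:=\rho_{x_1}\otimes\cdots\otimes\rho_{x_n}.$$
If the rate $R=\frac1n\log M$ is below the mutual information $I(X{:}B)_\rho$, the imitation fails, in the sense that
$$S_n(M):=1-\frac12\,\mathbb E\,\Big\|\frac1M\sum_{m=1}^M\rho_{x^n(m)}-\breve\rho_n\Big\|_1$$
tends to zero. Write $\rho_q:=\sum_xq_x\rho_x$. Cheng and Gao [1, Proposition 8] proved that $S_n$ decays with exponent at least
$$\mathsf E^\downarrow(R):=\sup_{0<s<1}\Big\{-\sum_xp_x\log\operatorname{Tr}[\rho_x^{1-s}\rho_p^s]-sR\Big\}.$$
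We ask how far this can be improved.

For classical channels and rates above the mutual information, exact exponents are known for both i.i.d. and constant composition codebooks [2]. Below it, He, Pradhan and Winter [3] found the exponent of the best classical code for a product target. In the quantum setting, exact strong converse exponents are known under Rényi criteria [4]. The closest work is that of Cheng, Gao, Li and Qiu [5], who showed that both i.i.d. exponents of [1] are exact. They reduce the strong converse to a test between two tensor powers. Since $\breve\rho_n$ is not a tensor power, that argument does not evaluate the constant composition exponent. To our knowledge, $\mathsf E^\downarrow$ has remained the best explicit bound on it.

First, we determine the exponent for every such channel and every $R\ge0$ (Theorem 4). It equals
$$\mathsf E_{\rm sc}(R)=-\inf_F\frac1{2\pi}\int_0^{2\pi}\min\big\{\varphi_0(F(e^{it})),\ \varphi_1(F(e^{it}))+R\big\}\,dt .$$
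Here $\varphi_0$ and $\varphi_1$ are explicit functions defined from one copy of the channel. The variable $F=(F_x)_{x\in\mathcal X}$ is a tuple of matrix polynomials whose constant terms are the support projections of the $\rho_x$.

Second, we compare it with closed-form expressions (Theorem 7):
$$\mathsf E^\downarrow(R)\le\mathsf E_{\rm tilt}(R)\le\mathsf E_{\rm sc}(R)\le\mathsf E_{\rm r}(R)\le2\,\mathsf E^\downarrow(R).$$
The exponent $\mathsf E_{\rm tilt}$ replaces $\rho_p$ by an optimized $\rho_q$ at the price $sD(p\|q)$, and $\mathsf E_{\rm r}$ is the Augustin random coding exponent. We prove that $\mathsf E_{\rm sc}=\mathsf E_{\rm r}$ for pure outputs and $\mathsf E_{\rm sc}=\mathsf E_{\rm tilt}$ for pure or commuting outputs. Two pure qubit states suffice to bring $\mathsf E_{\rm sc}/\mathsf E^\downarrow$ arbitrarily close to $2$.

These two cases suggest that $\mathsf E_{\rm sc}=\mathsf E_{\rm tilt}$ always holds, but it does not. We derive an explicit further gain (Proposition 8). It gives $\mathsf E_{\rm sc}>\mathsf E_{\rm tilt}$ at all rates below $I(X{:}B)_\rho$ for any two noncommuting invertible qubit states with equal spectra and a nonuniform prior (Theorem 9). The failure of a classical formula here is reminiscent of composite quantum hypothesis testing [6].

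The proof of Theorem 4 borrows two ideas from complex geometry. Submultiplicative norms on polynomials behave asymptotically like supremum norms (Finski [7]), and combining two Hilbert norms corresponds to taking a plurisubharmonic envelope (Darvas, Lu and Rubinstein [8]). We need the envelope at one point, for a weight that may be singular, and we give a direct argument.

Section 2 fixes notation. Section 3 derives a regularized formula from one-shot bounds, and Section 4 evaluates it. Section 5 contains the explicit bounds and examples, and Section 6 concludes. The Appendix states the results we use from complex analysis.

## 2. Notation and Information Quantities

The outputs act on a space $\mathcal H$ of dimension $d$. We assume without loss of generality that $p$ has full support and that $\rho_p$ is invertible. The letter $q$ denotes a distribution with full support. A *blocklength* is an $n$ for which $np$ is integral, and all limits run over blocklengths. Powers of positive operators are taken on their supports. The support projection of $\rho_x$ is $\Pi_x$, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. We write $x\sim y$ if $\operatorname{Tr}[\rho_x\rho_y]>0$. This relation is reflexive and symmetric.

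The Petz divergence and the Petz–Augustin information are
$$D_\alpha(\rho\|\sigma):=\frac{\log\operatorname{Tr}[\rho^\alpha\sigma^{1-\alpha}]}{\alpha-1},\qquad\breve I_\alpha:=\inf_\sigma\sum_xp_xD_\alpha(\rho_x\|\sigma),$$
where $\sigma$ ranges over states. For $0<s<1$ put
$$Z_x:=\operatorname{Tr}[\rho_x^{1-s}\rho_q^s],\qquad g_s(q):=sD(p\|q)+\sum_xp_x\log Z_x .$$
Then $\mathsf E^\downarrow(R)=\sup_s\{-g_s(p)-sR\}$, and we define
$$\mathsf E_{\rm tilt}(R):=\sup_{0<s<1,\ q}\{-g_s(q)-sR\},\qquad\mathsf E_{\rm r}(R):=\sup_{0<s<1}s\big(\breve I_{1/(1+s)}-R\big).$$

Let $\mathcal W$ be the vector space of tuples $F=(F_x)_{x\in\mathcal X}$ of operators on $\mathcal H$ with $F_x=\Pi_xF_x$. It contains $\Pi:=(\Pi_x)_x$. We write $F_{x^n}:=F_{x_1}\otimes\cdots\otimes F_{x_n}$ and set
$$\varphi_0(F):=\sum_xp_x\log\operatorname{Tr}[F_x^*\rho_xF_x],\qquad\varphi_1(F):=\inf_q\Big\{D(p\|q)+\sum_xp_x\log\operatorname{Tr}[F_x\rho_qF_x^*]\Big\}.$$
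The function $\phi:=\min\{\varphi_0,\varphi_1+R\}$ is upper semicontinuous. We define
$$\mathsf E_{\rm sc}(R):=-\inf\Big\{\frac1{2\pi}\int_0^{2\pi}\phi(F(e^{it}))\,dt\ :\ F:\mathbb C\to\mathcal W\text{ polynomial},\ F(0)=\Pi\Big\}.\tag{2.1}$$
The constant map gives $\mathsf E_{\rm sc}\ge0$, because $\varphi_0(\Pi)=0$.

For a vector $\nu\in\mathbb N_0^{\mathcal X}$ with sum $n$, let
$$B_\nu:=\sum_{y^n\text{ with letter counts }\nu}p^{\otimes n}(y^n)\,\rho_{y^n}.$$
For a blocklength $n$, fix $x^n\in T_p^n$ and put $A_n:=\rho_{x^n}$ and $B_n:=B_{np}$. The choice of $x^n$ never matters, since $B_n$ is permutation invariant. We have $\breve\rho_n=\kappa_nB_n$ with $1\le\kappa_n\le(n+1)^{|\mathcal X|}$. Comparing the sums term by term gives
$$B_\nu\otimes B_{\nu'}\le B_{\nu+\nu'},\qquad B_n\le e^{nD(p\|q)}\rho_q^{\otimes n}.\tag{2.2}$$

We also need a standard computation from the method of types.

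**Lemma 1** (Sums over a type class). *Let $K$ be a nonnegative $\mathcal X\times\mathcal X$ matrix with no zero row. Put*
$$\pi_n(K):=\frac1n\log\sum_{y^n\in T_p^n}p^{\otimes n}(y^n)\prod_iK_{x_iy_i},$$
$$f_K(q):=D(p\|q)+\sum_xp_x\log(Kq)_x,\qquad\hat p_y:=\sum_xp_x\frac{K_{xy}q_y}{(Kq)_x}.$$
*Then $\pi_n(K)\le f_K(q)-D(p\|\hat p)$. If $\hat p=p$, then $\pi_n(K)\to f_K(q)$. If all entries of $K$ are positive, then $\pi_n(K)\to\min_qf_K(q)$.*

*Proof.* Let $V(y|x):=K_{xy}q_y/(Kq)_x$, and let the $Y_i$ be independent with laws $V(\cdot|x_i)$. Then
$$\pi_n(K)=f_K(q)+\tfrac1n\log\Pr[Y^n\in T_p^n].$$
The probability is zero unless $\hat p$ has full support. In that case $\prod_ip_{Y_i}/\hat p_{Y_i}$ has mean at most $1$ by the AM–GM inequality, and it equals $e^{nD(p\|\hat p)}$ on the event. Markov's inequality gives the first claim.

If $\hat p=p$, round each $np_xV(y|x)$ up or down while preserving all row and column sums. This is possible by integrality of network flows. The resulting joint type has probability $e^{-o(n)}$, which gives the second claim.

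For positive $K$, the function $f_K$ diverges at the boundary of the simplex. It therefore has a minimizer, and stationarity there reads $\hat p=p$. ∎

## 3. One-Shot Bounds and the Regularized Exponent

For positive operators with spectral decompositions $A=\sum_ia_i|u_i\rangle\langle u_i|$ and $B=\sum_jb_j|v_j\rangle\langle v_j|$, define
$$h(A,B):=\min_X\big\{\|A^{1/2}(\mathbb 1-X)\|_2^2+\|XB^{1/2}\|_2^2\big\}=\sum_{i,j}\frac{a_ib_j}{a_i+b_j}|\langle u_i|v_j\rangle|^2,\tag{3.1}$$
with $0/0=0$. The minimum is over all operators $X$, and the equality follows by minimizing over each entry $\langle u_i|X|v_j\rangle$. Put
$$h_n:=h(A_n,e^{nR}B_n),\qquad\psi_n(s):=\tfrac1n\log\operatorname{Tr}[A_n^{1-s}B_n^s].$$

**Proposition 2** (Regularized exponent). *The limit $\psi(s):=\lim_n\psi_n(s)=\sup_n\psi_n(s)$ exists, and*
$$\Gamma(R):=\sup_{0<s<1}\{-\psi(s)-sR\}=\lim_n\Big(-\frac1n\log h_n\Big)=\inf_n\Big(-\frac1n\log h_n\Big)\in[0,\infty).$$
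*If $\frac1n\log M_n\to R$, then $-\frac1n\log S_n(M_n)\to\Gamma(R)$. Moreover, $S_n(M)\le4\kappa_ne^{-n\Gamma(R)}$ whenever $M=e^{nR}$.*

We start with a one-shot estimate. Its upper bound is [1, Theorem 5]. A second-moment lower bound of this kind is due to [5]; we prove the version we need.

**Lemma 3** (One-shot bounds). *Draw $M$ codewords independently from any distribution on a finite alphabet. Let $\rho^{\mathcal C}$ be their average output, $\rho:=\mathbb E_x\rho_x$, and $S:=1-\frac12\mathbb E\|\rho^{\mathcal C}-\rho\|_1$. Then, for $0<s<1$,*
$$\tfrac13\,\mathbb E_x\,h(\rho_x,M\rho)\le S\le4M^s\,\mathbb E_x\operatorname{Tr}[\rho_x^{1-s}\rho^s].$$

*Proof of the lower bound.* Let $X_x$ attain $h(\rho_x,M\rho)$. Stationarity gives $\rho_x(\mathbb 1-X_x)=MX_x\rho=:G_x$. Put
$$a:=\mathbb E_x\|\rho_x^{1/2}(\mathbb 1-X_x)\|_2^2,\qquad b:=M\,\mathbb E_x\|X_x\rho^{1/2}\|_2^2 .$$
Then $a+b=\mathbb E_xh(\rho_x,M\rho)=\mathbb E_x\operatorname{Tr}G_x$.

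Let $T$ be the Helstrom projection for the codebook. Thus $S=t_0+t_1$, where $t_0:=\mathbb E\operatorname{Tr}[\rho^{\mathcal C}(\mathbb 1-T)]$ and $t_1:=\mathbb E\operatorname{Tr}[\rho T]$. With $G:=\frac1M\sum_mG_{x(m)}$ and $\bar G:=\mathbb E_xG_x$,
$$a+b=\mathbb E\operatorname{Tr}[(\mathbb 1-T)G]+\mathbb E\operatorname{Tr}[T\bar G]+\mathbb E\operatorname{Tr}[T(G-\bar G)].$$
By Cauchy–Schwarz and $G_x=\rho_x(\mathbb 1-X_x)$, the first two terms have modulus at most $\sqrt{at_0}$ and $\sqrt{at_1}$.

For the third term, $G-\bar G=Y\rho$ with $Y:=\sum_m(X_{x(m)}-\mathbb E_xX_x)$. Independence gives $\mathbb E\|Y\rho^{1/2}\|_2^2\le b$, so this term has modulus at most $\sqrt{bt_1}$. Hence
$$(a+b)^2\le\big(a+(\sqrt a+\sqrt b)^2\big)S\le3(a+b)S.\qquad∎$$

*Proof of Proposition 2.* By (2.2) and operator monotonicity of the $s$-th power, $n\psi_n(s)$ is superadditive. It is finite and nonpositive. By (3.1), $h$ is monotone in $B$ and supermultiplicative under tensor products. So $h_n\in(0,1]$ is supermultiplicative. Fekete's lemma gives both limits. Call the second one $\Gamma'$.

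Since $h(A,B)\le\operatorname{Tr}[A^{1-s}B^s]$, we have $\Gamma'\ge\Gamma$. For the reverse inequality, note that (3.1) is within a factor $2$ of $\sum_{i,j}\min\{a_i,b_j\}|\langle u_i|v_j\rangle|^2$. As in [9], the classical Chernoff theorem then yields
$$\inf_{0<s<1}\{\psi_n(s)+sR\}=\lim_k\frac1{nk}\log h\big(A_n^{\otimes k},(e^{nR}B_n)^{\otimes k}\big)\le-\Gamma'.$$
Extend the convex functions $\psi_n$ continuously to $[0,1]$. Along a doubling sequence of blocklengths they increase. The nonempty compact sets $\{s:\psi_n(s)+sR\le-\Gamma'\}$ are therefore nested, and they have a common point. The limit function is finite and convex, so removing the endpoints does not increase its infimum. Thus $\Gamma\ge\Gamma'$.

Finally, Lemma 3 gives
$$\tfrac13h(A_n,MB_n)\le S_n(M)\le4\kappa_nM^se^{n\psi(s)}.$$
The remaining claims follow because $h(A,cB)\ge\min\{1,c\}\,h(A,B)$. ∎

## 4. Exact Strong Converse Exponent

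**Theorem 4** (Exact exponent). *Consider any c-q channel with finite input alphabet and finite-dimensional output, any rational composition $p$, and any $R\ge0$. If $\frac1n\log M_n\to R$, then*
$$\lim_{n\to\infty}-\frac1n\log S_n(M_n)=\mathsf E_{\rm sc}(R),$$
*with $\mathsf E_{\rm sc}$ defined in (2.1). Moreover, $S_n(M)\le4(n+1)^{|\mathcal X|}e^{-n\mathsf E_{\rm sc}(R)}$ for every blocklength $n$ and $M=e^{nR}$.*

By Proposition 2, it suffices to show that $\Gamma=\mathsf E_{\rm sc}$. We fix $R$ and omit it from the notation.

### 4.1. Lower Bound on the Exponent

On operators on $\mathcal H^{\otimes n}$, define a seminorm by
$$|Y|^2:=\min_X\big\{\|A_n^{1/2}(Y-X)\|_2^2+e^{nR}\|XB_n^{1/2}\|_2^2\big\}.$$
Then $|\Pi_{x^n}|^2=h_n$. Taking $X=0$ or $X=Y$ and using (2.2), we get $|F_{x^n}|^2\le e^{n\phi(F)}$ for all $F\in\mathcal W$.

Let $F(\cdot)$ be a polynomial with $F(0)=\Pi$. The function $\zeta\mapsto\log|F(\zeta)_{x^n}|$ is subharmonic, so
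$$\frac1n\log h_n\le\frac1{2\pi}\int_0^{2\pi}\phi(F(e^{it}))\,dt .$$
Thus $\mathsf E_{\rm sc}\le\Gamma<\infty$.

### 4.2. Norms on Polynomials

For the converse we construct dual certificates, which are scalar polynomials on $\mathcal W$. For $\mu\in\mathbb N_0^{\mathcal X}$, let $\mathcal P_\mu$ be the space of polynomials that are homogeneous of degree $\mu_x$ in $F_x$ for each $x$. If $x^n$ has letter counts $\mu$, these are exactly the linear functions of $F_{x^n}$.

For $P\in\mathcal P_\mu$ and a permutation invariant $B\ge0$ on $\mathcal H^{\otimes n}$, define
$$\|P\|_A:=\inf\big\{\|U\|_2:\ P(F)=\operatorname{Tr}[U\rho_{x^n}^{1/2}F_{x^n}]\text{ for all }F\in\mathcal W\big\},$$
$$\|P\|_B:=\inf\big\{\|U\|_2:\ P(F)=\operatorname{Tr}[F_{x^n}B^{1/2}U]\text{ for all }F\in\mathcal W\big\}.$$
Neither depends on the ordering of $x^n$. The first is always finite. The second is finite if $B$ is invertible, and may otherwise be infinite. Tensoring representations gives
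$$\|PQ\|_A\le\|P\|_A\|Q\|_A,\qquad\|PQ\|_{B''}\le\|P\|_B\|Q\|_{B'}\quad\text{if }B\otimes B'\le B''.\tag{4.1}$$

These norms certify lower bounds on $h_n$:
$$|P(\Pi)|^2\le\big(\|P\|_A^2+e^{-nR}\|P\|_{B_n}^2\big)\,h_n,\qquad P\in\mathcal P_{np}.\tag{4.2}$$
To see this, let $\mathcal V$ be the span of the operators $F_{x^n}$. By polarization, $\mathcal V$ consists of all $Y=\Pi_{x^n}Y$ that commute with the permutations fixing $x^n$. All representations of $P$ define the same linear functional $\ell$ on $\mathcal V$. A minimizer $X$ for $h_n$ can be multiplied on the left by $\Pi_{x^n}$ and averaged over these permutations, so we may take $X\in\mathcal V$. Now apply Cauchy–Schwarz to $P(\Pi)=\ell(\Pi_{x^n}-X)+\ell(X)$.

We first work with a perturbation that makes the second norm finite. For $\varepsilon>0$, define $B_n^\varepsilon$ and $\varphi_1^\varepsilon$ by replacing each $\rho_y$ with $\rho_y+\varepsilon\rho_p$. We leave $\mathcal W$, $A_n$ and $\varphi_0$ unchanged, and put $\phi^\varepsilon:=\min\{\varphi_0,\varphi_1^\varepsilon+R\}\ge\phi$.

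**Lemma 5** (Pointwise bounds control powers). *Let $P\in\mathcal P_{np}$.*

1. *If $|P|^2\le e^{n\varphi_0}$ on $\mathcal W$, then $\lim_k\|P^k\|_A^{1/k}\le1$.*
2. *If $|P|^2\le e^{n\varphi_1^\varepsilon}$ on $\mathcal W$, then $\lim_k\|P^k\|_{B^\varepsilon_{nk}}^{1/k}\le1$.*

*Proof.* We prove (2). Let $\mathcal A:=\mathbb C\oplus\bigoplus_m\mathcal P_{mp}$, where $m$ runs over blocklengths. Give it the sum of the norms $\|\cdot\|_{B_m^\varepsilon}$. By (4.1), its completion is a commutative unital Banach algebra. By Gelfand's spectral radius formula, it suffices to show that $|\chi(P)|\le1$ for every character $\chi$.

On $\mathcal A$, the character $\chi$ is evaluation at a point. Indeed, discarding all other multidegrees is an $\mathcal A$-linear projection from the full polynomial ring onto $\mathcal A$. So $\mathcal A\cap\ker\chi$ generates a proper ideal of the full ring. By the Nullstellensatz this ideal has a zero $F\in\mathcal W$, and then $\chi(Q)=Q(F)$ for all $Q\in\mathcal A$.

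Characters are contractive, so $|Q(F)|\le\|Q\|_{B_m^\varepsilon}$ for all $Q\in\mathcal P_{mp}$. Equivalently,
$$\operatorname{Tr}[F_{x^m}B_m^\varepsilon F_{x^m}^*]\le1\qquad\text{for every blocklength }m.$$
If some $F_x$ is zero, then $P(F)=0$. Otherwise Lemma 1 applies to the positive matrix $K_{xy}=\operatorname{Tr}[F_x(\rho_y+\varepsilon\rho_p)F_x^*]$ and gives $\varphi_1^\varepsilon(F)\le0$. Hence $|P(F)|\le1$.

The proof of (1) is the same, using $\|A_m^{1/2}F_{x^m}\|_2^2=e^{m\varphi_0(F)}$. ∎

**Lemma 6** (Extremal polynomials). *For all $\varepsilon,\delta>0$ there are a blocklength $n$ and $P\in\mathcal P_{np}$ such that $|P|^2\le e^{n\phi^\varepsilon}$ on $\mathcal W$ and $|P(\Pi)|^2\ge e^{-n(\mathsf E_{\rm sc}+\delta)}$.*

*Proof.* For nonzero scalars $\lambda_x$ and a suitable constant $C_\varepsilon$,
$$\phi^\varepsilon\big((\lambda_xF_x)_x\big)=\phi^\varepsilon(F)+\sum_xp_x\log|\lambda_x|^2,\qquad\Big|\phi^\varepsilon(F)-\sum_xp_x\log\|F_x\|_2^2\Big|\le C_\varepsilon.\tag{4.3}$$
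The second relation holds when no $F_x$ vanishes, because $\varepsilon\rho_p\le\rho_q+\varepsilon\rho_p\le(1+\varepsilon)\mathbb 1$ uniformly in $q$. The same bounds show that $e^{\phi^\varepsilon}$ is continuous on $\mathcal W$. Therefore, for each large $L$, the set
$$\mathcal K:=\{F:\ \phi^\varepsilon(F)\le0,\ \max_x\|F_x\|_2\le e^L\}$$
is compact. It is invariant under separate phase rotations of the $F_x$.

Let $u$ be the disc envelope of $\phi$ from Theorem 10(i). It is plurisubharmonic and satisfies $u\le\phi^\varepsilon$ and $u(c\Pi)=2\log c-\mathsf E_{\rm sc}$ for $c>0$. Choose $c$ with $2\log c=\mathsf E_{\rm sc}+\delta/2$. Then $u(c\Pi)>0\ge\sup_{\mathcal K}u$. By Theorem 10(ii), some polynomial $Q$ satisfies
$$\max_{\mathcal K}|Q|\le1<|Q(c\Pi)|.$$
The multihomogeneous components of $Q^k$ are phase averages, so they are also bounded by $1$ on $\mathcal K$. Their number is polynomial in $k$, so for large $k$ one of them has modulus greater than $1$ at $c\Pi$. We may thus assume $Q\in\mathcal P_\mu$. Its total degree $m$ is positive, and after taking a power we have $m\ge L$.

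Next we show that $\mu/m$ is close to $p$. Fix $y$ and let $\log\lambda_x:=\frac L2(\mathbf 1_{\{x=y\}}-p_y)$. For large $L$ the point $(\lambda_x\Pi_x)_x$ lies in $\mathcal K$, by (4.3) and $\phi^\varepsilon(\Pi)\le0$. Evaluating $Q$ there gives $e^{L(\mu_y-mp_y)/2}c^{-m}\le1$, that is,
$$\mu_y\le m\Big(p_y+\frac{2\log c}L\Big).$$
So there is a blocklength $n=m(1+O(1/L))$ with $np\ge\mu$ entrywise. Put $C':=\sqrt d\,e^{C_\varepsilon/2}$ and
$$P(F):=Q(F)\prod_x(\operatorname{Tr}F_x/C')^{np_x-\mu_x}\in\mathcal P_{np}.$$

Suppose that $\phi^\varepsilon(F)=0$ and that all $\|F_x\|_2$ are equal. By (4.3), $|\operatorname{Tr}F_x|\le C'$, and $F\in\mathcal K$ once $L\ge C_\varepsilon/2$. Hence $|P(F)|\le1$. Rescaling the components gives $|P|^2\le e^{n\phi^\varepsilon}$ everywhere. Finally, $|P(\Pi)|\ge c^{-n}(C')^{-(n-m)}$, which is the required bound when $L$ is large. ∎

Take a high power of the polynomial in Lemma 6, apply Lemma 5, and rescale. For all $\varepsilon,\delta>0$ we obtain arbitrarily large $n$ and $P\in\mathcal P_{np}$ with
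$$\|P\|_A\le1,\qquad\|P\|_{B_n^\varepsilon}^2\le e^{nR},\qquad|P(\Pi)|^2\ge e^{-n(\mathsf E_{\rm sc}+2\delta)}.\tag{4.4}$$
If all $\rho_x$ are invertible, this construction also works with $\varepsilon=0$, and (4.2) finishes the proof. In general $\|P\|_{B_n}$ may be infinite, and we must modify $P$.

### 4.3. Removing the Perturbation

Write $\|Q\|_\nu:=\|Q\|_{B_\nu}$, and say that $Q$ *has weight* $\nu$ if this norm is finite. By (4.1), weights add under multiplication. A polynomial can have several weights, and the proof relies on this. Let $\mathbf 1_y\in\mathbb N_0^{\mathcal X}$ denote the unit vector at $y$.

Fix $\delta\in(0,\frac12)$. Below, $C$ and the constants in $O(\cdot)$ depend only on the channel, $p$ and $R$. We write $a\lesssim b$ if $a\le e^{Cn\delta\log(1/\delta)}b$ for large $n$. Call $Q$ *good* if
$$\|Q\|_A\lesssim1\qquad\text{and}\qquad|Q(\Pi)|^2\gtrsim e^{-n\mathsf E_{\rm sc}}.$$
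Goodness survives multiplication by $O(\delta n)$ factors from a fixed finite set of multihomogeneous polynomials that do not vanish at $\Pi$.

*Step 1: Discarding distant weights.* Expanding the perturbation gives $B_n^\varepsilon=\sum_\nu w_\nu B_\nu$. For any $z^n$ with letter counts $\nu$, the coefficient is
$$w_\nu=\sum_{y^n\in T_p^n}\prod_i\big(\mathbf 1_{\{y_i=z_i\}}+\varepsilon p_{y_i}\big)\le(1+\varepsilon)^n.$$
Call $\nu$ *near* if $\|\nu-np\|_1\le\delta n$. If $\nu$ is not near, each $y^n$ differs from $z^n$ in at least $\delta n/2$ places, and so $w_\nu\le2^n\varepsilon^{\delta n/2}$ for $\varepsilon<1$.

We can write $(B_n^\varepsilon)^{1/2}=\sum_\nu(w_\nu B_\nu)^{1/2}V_\nu$ with the contractions $V_\nu:=(w_\nu B_\nu)^{1/2}(B_n^\varepsilon)^{-1/2}$. Therefore the polynomial in (4.4) splits as
$$P=\sum_\nu P_\nu,\qquad P_\nu\in\mathcal P_{np},\qquad\|P_\nu\|_\nu^2\le w_\nu e^{nR}.$$
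Also $|P_\nu(\Pi)|\le\|P_\nu\|_A\le C^n\|P_\nu\|_\nu$, because $F_x=\rho_x^{-1/2}\rho_x^{1/2}F_x$ and $B_\nu\le\mathbb 1$.

Choose $\varepsilon\le\delta$ so small that, for large $n$, the terms that are not near have total $A$-norm below $\frac12e^{-n(\mathsf E_{\rm sc}+2\delta)/2}$. Then $P':=\sum_{\nu\text{ near}}P_\nu$ is good, and $\|P_\nu\|_\nu^2\lesssim e^{nR}$ for each term.

*Step 2: Separating linearly independent blocks.* Choose a basis of each $\operatorname{supp}\rho_y$ and label its vectors by $y$. From all these vectors extract a basis $e_1,\dots,e_d$ of $\mathcal H$, with labels $y_1,\dots,y_d$. Call $(y,y')$ an *exchange* if replacing some $e_k$ of label $y'$ by a vector of label $y$ again gives a basis.

Let $\mathcal X_1,\dots,\mathcal X_J$ be the connected components of the undirected graph on $\mathcal X$ formed by the exchanges. Let $\mathcal H_j$ be the span of the $e_k$ with label in $\mathcal X_j$. Then $\mathcal H$ is the direct, possibly nonorthogonal, sum of the $\mathcal H_j$. Moreover $\operatorname{supp}\rho_y\subseteq\mathcal H_j$ for $y\in\mathcal X_j$, since a vector can replace any $e_k$ that occurs in its expansion.

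For $\theta\in\mathbb R^J$, let $\Lambda_\theta$ act on $\mathcal H_j$ as multiplication by $e^{i\theta_j}$. Put $F\Lambda_\theta:=(F_x\Lambda_\theta)_x$ and $\bar\nu_j:=\sum_{y\in\mathcal X_j}\nu_y$. The definitions of the norms give
$$P_\nu(F\Lambda_\theta)=e^{i\theta\cdot\bar\nu}P_\nu(F),\qquad\|P'(\,\cdot\,\Lambda_\theta)\|_A\le\|\Lambda_\theta\|_\infty^n\|P'\|_A.$$
Hence $\theta\mapsto e^{-in\theta\cdot\bar p}P'(\,\cdot\,\Lambda_\theta)$ is a trigonometric polynomial of degree at most $D:=\lceil\delta n\rceil$ in each variable. Its $A$-norm is $\lesssim1$ on $[-\delta,\delta]^J$, where $\|\Lambda_\theta\|_\infty\le1+C\delta$.

Recover its coefficients by Lagrange interpolation in each variable $e^{i\theta_j}$, at the nodes $e^{i\delta k/D}$ with $|k|\le D$. The numerators have coefficients at most $4^D$, and the denominators are at least $(2\delta/(\pi D))^{2D}(D!)^2$. The total loss is at most $(C/\delta)^{2DJ}$, so every coefficient has $A$-norm $\lesssim1$.

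There are polynomially many coefficients and they sum to $P'$, so one of them is good. It has the form $P''=\sum_{\nu\in\mathcal N}P_\nu$, where all $\nu\in\mathcal N$ are near and have the same $\bar\nu$.

*Step 3: Aligning the weights with a determinant.* Let $\gamma$ be the letter counts of $y_1,\dots,y_d$, and define
$$\Delta(F):=\det\big[\langle e_k|F_{y_k}|e_l\rangle\big]_{k,l=1}^d\in\mathcal P_\gamma.$$
The value $\Delta(\Pi)$ is the Gram determinant of a basis, so it is nonzero.

A linear form $\langle v|F_x|e\rangle$ with $e\in\operatorname{supp}\rho_y$ has weight $\mathbf 1_y$. Hence $\Delta$ has weight $\gamma$. Changing the basis used in the columns only multiplies $\Delta$ by a nonzero constant. So for every exchange $\xi=(y,y')$, the polynomial $\Delta$ also has weight $\gamma+v_\xi$, where $v_\xi:=\mathbf 1_y-\mathbf 1_{y'}$.

Fix $\nu_0\in\mathcal N$. For each $\nu\in\mathcal N$, the vector $\nu_0-\nu$ sums to zero on each $\mathcal X_j$. Routing it along a spanning forest gives $\nu_0-\nu=\sum_\xi k_\xi v_\xi$ with integers $|k_\xi|\le D$.

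Let $r$ be $2D$ times the number of exchanges. In the product $\Delta^rP_\nu$, assign the weight $\gamma+v_\xi$ to $D+k_\xi$ factors $\Delta$ for each $\xi$, and the weight $\gamma$ to the remaining ones. The total weight is
$$\nu_1:=\nu_0+r\gamma+D\sum_\xi v_\xi,$$
which does not depend on $\nu$. Thus $P''':=\Delta^rP''$ is good, has multidegree $\mu_1:=np+r\gamma$, and satisfies $\|P'''\|_{\nu_1}^2\lesssim e^{nR}$.

*Step 4: Restoring the composition.* Both $\mu_1$ and $\nu_1$ are within $O(\delta n)$ of $np$. Since $P'''$ has weight $\nu_1$ and $P'''(\Pi)\ne0$, there are sequences with letter counts $\mu_1$ and $\nu_1$ that are related by $\sim$ in every position. So $\mu_1-\nu_1$ sums to zero on each connected component of $\sim$. It is therefore a sum of $O(\delta n)$ vectors $\mathbf 1_y-\mathbf 1_x$ with $x\sim y$.

For $x\sim y$, the linear form $\operatorname{Tr}[F_x\rho_y]$ has multidegree $\mathbf 1_x$ and weight $\mathbf 1_y$, and it does not vanish at $\Pi$. Multiplying $P'''$ by $O(\delta n)$ such forms makes its multidegree equal to its weight. A further $O(\delta n)$ forms with $x=y$ make both equal to $n'p$, for a blocklength $n'\ge n$.

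The resulting polynomial is good, and its squared $B_{n'}$-norm is $\lesssim e^{nR}$. By (4.2) and Proposition 2,
$$e^{-n\mathsf E_{\rm sc}}\lesssim h_{n'}\le e^{-n'\Gamma}\le e^{-n\Gamma}.$$
Hence $\Gamma\le\mathsf E_{\rm sc}+C\delta\log(1/\delta)$. Letting $\delta\to0$ completes the proof of Theorem 4. ∎

*Remark 4.1.* The exponent can be certified from both sides. Every matrix polynomial in (2.1) gives a lower bound, and every blocklength gives the upper bound $-\frac1n\log h_n$. Both families come arbitrarily close to $\mathsf E_{\rm sc}$.

## 5. Explicit Bounds

### 5.1. The Factor Two

**Theorem 7** (Sharp comparison). *In the setting of Theorem 4,*
$$\mathsf E^\downarrow\le\mathsf E_{\rm tilt}\le\mathsf E_{\rm sc}\le\mathsf E_{\rm r}\le2\,\mathsf E^\downarrow$$
*at every rate $R\ge0$. Moreover:*

1. *If all $\rho_x$ are pure, then $\mathsf E_{\rm tilt}=\mathsf E_{\rm sc}=\mathsf E_{\rm r}$.*
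2. *If the $\rho_x$ commute, then $\mathsf E_{\rm sc}=\mathsf E_{\rm tilt}$.*
3. *For every $c\in(1,2)$ there are two pure qubit states, a composition and a rate $R>0$ with $\mathsf E_{\rm sc}(R)>c\,\mathsf E^\downarrow(R)>0$.*

*Proof.* The first inequality is the choice $q=p$. By (2.2) and operator monotonicity, $\psi(s)\le g_s(q)$, which gives the second.

For the third we use an inequality of Tomamichel, Berta and Hayashi [10]. For any states $\omega_{XB}$ and $\sigma_B$, and any $\alpha\in(\frac12,1)$,
$$D_{2-1/\alpha}(\omega_{XB}\|\mathbb 1_X\otimes\omega_B)\le D_\alpha(\omega_{XB}\|\mathbb 1_X\otimes\sigma_B).$$
Apply it to the c-q state with uniform input on $T_p^n$, with $\alpha=1/(1+s)$ and $\sigma_B=\sigma^{\otimes n}$. After cancelling $\log|T_p^n|$, it reads
$$D_{1-s}(A_n\|\breve\rho_n)\le n\sum_xp_xD_\alpha(\rho_x\|\sigma).$$
Thus $-\psi(s)\le s\breve I_{1/(1+s)}$.

For the fourth, put $s':=s/(1+s)$ and choose $\sigma=\rho_p$ in the definition of $\breve I_{1-s'}$. Then
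$$s\big(\breve I_{1/(1+s)}-R\big)\le(1+s)\big(-g_{s'}(p)-s'R\big)\le2\,\mathsf E^\downarrow(R).$$

*Pure outputs.* Put $Z:=\operatorname{Tr}\rho_q^{1+s}$, and let $q$ minimize $(1+s)D(p\|q)+\log Z$. A minimizer exists because this function diverges at the boundary of the simplex. Stationarity gives $q_xZ_x=p_xZ$. With $\sigma:=\rho_q^{1+s}/Z$, we obtain
$$-g_s(q)=s\log Z-(1+s)\sum_xp_x\log Z_x=s\sum_xp_xD_{1/(1+s)}(\rho_x\|\sigma)\ge s\breve I_{1/(1+s)}.$$
So $\mathsf E_{\rm tilt}\ge\mathsf E_{\rm r}$.

*Commuting outputs.* We first show that $g_s$ has a minimizer. Its defining formula is invariant under rescaling $q$, so we may write $q_x=e^{\theta_x}$ without normalization. Different components of $\sim$ have orthogonal supports. Hence $g_s$ is also unchanged when a constant is added to $\theta$ on one component. Since $Z_x\ge q_y^s\operatorname{Tr}[\rho_x^{1-s}\rho_y^s]$ for every $y$,
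$$g_s(q)\ge-C+s\sum_xp_x\Big(\max_{y\sim x}\theta_y-\theta_x\Big)$$
for a constant $C$. So $g_s$ is coercive modulo these shifts, and the minimum is attained.

At the minimizer, put $K_{xy}:=\operatorname{Tr}[\rho_x^{1-s}\rho_q^{s-1}\rho_y]$. Then $(Kq)_x=Z_x$, and stationarity says that $\hat p=p$ in Lemma 1. Commutativity and (2.2) give $B_n^s\ge(e^{nD(p\|q)}\rho_q^{\otimes n})^{s-1}B_n$. Therefore
$$\psi_n(s)\ge(s-1)D(p\|q)+\pi_n(K)\longrightarrow g_s(q),$$
and so $\psi(s)=\min_qg_s(q)$.

*Sharpness.* Take pure qubit states with $\operatorname{Tr}[\rho_0\rho_1]=\eta\in(0,1)$. Let $p=(1-\varepsilon,\varepsilon)$ with $\varepsilon$ rational, and write $g_1:=\lim_{s\uparrow1}g_s$. For fixed $\eta$ and $b>0$, and $q=(1-b\varepsilon,b\varepsilon)$,
$$-g_1(q)=-D(p\|q)-\sum_xp_x\log\operatorname{Tr}[\rho_x\rho_q]=\varepsilon\Big(1-b\eta+\log\frac b\eta\Big)+O(\varepsilon^2).$$
Since $\rho_p^s\ge\rho_p$, we have $\mathsf E^\downarrow(0)=-g_1(p)$, which is the case $b=1$. Taking $b=1/\eta$ in $\mathsf E_{\rm tilt}$ gives
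$$\liminf_{\varepsilon\to0}\frac{\mathsf E_{\rm sc}(0)}{\mathsf E^\downarrow(0)}\ge\frac{2\log(1/\eta)}{1-\eta+\log(1/\eta)}.$$
The right side tends to $2$ as $\eta\to0$. Both exponents are continuous in $R$, so the claim also holds at small positive rates. ∎

### 5.2. Noncommuting Outputs

For real $t$, define a probability distribution on $\mathcal X$ by
$$\hat p^{\,t}_y:=q_y\operatorname{Tr}\big[\tau\,\rho_q^{(s-1-it)/2}\rho_y\,\rho_q^{(s-1+it)/2}\big],\qquad\tau:=\sum_x\frac{p_x}{Z_x}\rho_x^{1-s}.$$
Let $\beta_s$ be the probability density in Theorem 11. The next bound is obtained by the interpolation method used for recoverability in [11].

**Proposition 8** (A gain beyond tilting). *In the setting of Theorem 4, for all $s\in(0,1)$ and all $q$,*
$$\mathsf E_{\rm sc}(R)\ge-g_s(q)-sR+s\int_{\mathbb R}\beta_s(t)\,D(p\|\hat p^{\,t})\,dt .$$

*Proof.* Let $f(z):=A_n^{(1-s)/2}(\rho_q^{\otimes n})^{(s-z)/2}B_n^{z/2}$. Then
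$$\|f(s)\|_2^2=e^{n\psi_n(s)},\qquad\|f(it)\|_2^2\le\prod_xZ_x^{np_x},\qquad\|f(1+it)\|_2^2=e^{n\pi_n(K^t)},$$
where
$$K^t_{xy}:=\operatorname{Tr}\big[\rho_x^{1-s}\rho_q^{(s-1-it)/2}\rho_y\,\rho_q^{(s-1+it)/2}\big].$$
Since $(K^tq)_x=Z_x$, Lemma 1 gives
$$\pi_n(K^t)\le D(p\|q)+\sum_xp_x\log Z_x-D(p\|\hat p^{\,t}).$$
Theorem 11 now yields $\psi_n(s)\le g_s(q)-s\int\beta_s(t)D(p\|\hat p^{\,t})\,dt$. Let $n\to\infty$ and use $\mathsf E_{\rm sc}=\Gamma$. ∎

For commuting outputs $\hat p^{\,t}$ does not depend on $t$, and the best $q$ makes it equal to $p$. Without commutativity, there may be no $q$ that does this for all $t$.

**Theorem 9** (Tilting is not enough). *Let $\rho_0,\rho_1$ be noncommuting invertible qubit states with the same spectrum. Let $p\ne(\frac12,\frac12)$ be rational with full support. Then $\mathsf E_{\rm sc}(R)>\mathsf E_{\rm tilt}(R)$ for all $0\le R<I(X{:}B)_\rho$.*

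*Proof.* As $s\downarrow0$ we have $-g_s(p)/s\to I(X{:}B)_\rho$, so $\mathsf E_{\rm tilt}(R)>0$. Let $\lambda$ be the smaller eigenvalue of $\rho_0$. Then $Z_x\ge\lambda^s$, so $-g_s(q)-sR$ can be positive only on the compact set where $D(p\|q)\le\log(1/\lambda)$. Its continuous extension is nonpositive at $s=0$ and at $s=1$. Hence $\mathsf E_{\rm tilt}(R)$ is attained at some $s\in(0,1)$ and some $q$.

By Proposition 8 and continuity in $t$, it suffices to rule out that $\hat p^{\,t}=p$ for all $t$. Suppose that this holds.

Since $\rho_0$ and $\rho_1$ do not commute, $\rho_q$ has distinct eigenvalues $\lambda_1,\lambda_2$. In its eigenbasis, both off-diagonal entries $(\rho_0)_{12}$ and $(\rho_1)_{12}$ are nonzero. The $t$-dependent part of $\hat p^{\,t}_y$ is a positive multiple of
$$\operatorname{Re}\big[\tau_{21}(\rho_y)_{12}(\lambda_2/\lambda_1)^{it/2}\big].$$
It follows that $\tau$ is diagonal.

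The spectra agree, so $\rho_x^{1-s}=a\rho_x+b\mathbb 1$ with the same $a,b$ for both letters. Both constants are positive, because $u\mapsto u^{1-s}$ is increasing and strictly concave and the states are invertible. Comparing the off-diagonal entries of $\tau$ and $\rho_q$ gives $p_x/Z_x=cq_x$ for some $c>0$. Thus $\tau=c(a\rho_q+b\mathbb 1)$, and
$$0=\hat p^{\,0}_y-p_y=cb\,q_y\big(\operatorname{Tr}[\rho_q^{s-1}\rho_y]-\operatorname{Tr}\rho_q^s\big),\qquad y=0,1.$$
The operator $\rho_q^{s-1}$ is an affine function of $\rho_q$ with nonzero slope. Comparing the two equations therefore gives
$$0=\operatorname{Tr}[\rho_q(\rho_0-\rho_1)]=\tfrac12(q_0-q_1)\|\rho_0-\rho_1\|_2^2 .$$
So $q$ is uniform. Since $\rho_q^s$ is also affine in $\rho_q$, we get $Z_0=Z_1$. Then $p_x=cq_xZ_x$ is uniform, a contradiction. ∎

## 6. Conclusions

We have determined the strong converse exponent of random constant composition soft covering for all finite c-q channels. The bound of [1] replaces the type class output by a tensor power at a polynomial cost in operator order. This step can lose almost half of the exponent, and never more than half. Choosing the best tilted tensor power recovers the loss for pure or commuting outputs, but not in general.

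Formula (2.1) involves one copy of the channel, but it places no bound on the degree of the polynomials. We do not know whether a finite-dimensional formula exists for general mixed outputs, or whether the bound of Proposition 8 is tight after optimizing over $s$ and $q$.

## Appendix: Plurisubharmonic Functions and Complex Interpolation

An upper semicontinuous function on a finite-dimensional complex vector space $\mathcal W$ is *plurisubharmonic* if its restriction to each complex line is subharmonic or identically $-\infty$.

**Theorem 10** (Envelopes and hulls).

(i) (Poletsky [12]) *Let $\phi:\mathcal W\to[-\infty,\infty)$ be upper semicontinuous. Its disc envelope*
$$u(w):=\inf\Big\{\frac1{2\pi}\int_0^{2\pi}\phi(F(e^{it}))\,dt\ :\ F:\mathbb C\to\mathcal W\text{ polynomial},\ F(0)=w\Big\}$$
*is plurisubharmonic or identically $-\infty$.*

(ii) ([13, Theorem 4.3.4]) *Let $\mathcal K\subset\mathcal W$ be compact, and let $u$ be plurisubharmonic on $\mathcal W$ with $u(w)>\sup_{\mathcal K}u$. Then some polynomial $Q$ satisfies $|Q(w)|>\max_{\mathcal K}|Q|$.*

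Part (i) is usually stated for maps holomorphic near the closed unit disc, and part (ii) for entire functions. The versions above follow by Taylor approximation, together with upper semicontinuity and Fatou's lemma in (i).

**Theorem 11** (Stein–Hirschman; see [11]). *Let $f$ be a matrix-valued function that is bounded and continuous on $0\le\operatorname{Re}z\le1$ and holomorphic in the interior. For $0<s<1$,*
$$\log\|f(s)\|_2\le\int_{\mathbb R}\Big((1-s)\beta_{1-s}(t)\log\|f(it)\|_2+s\beta_s(t)\log\|f(1+it)\|_2\Big)dt,$$
*where $\beta_s(t):=\dfrac{\sin\pi s}{2s(\cosh\pi t+\cos\pi s)}$ is a strictly positive probability density.*

## References

[1] H.-C. Cheng and L. Gao, Error exponent and strong converse for quantum soft covering, arXiv:2202.10995 (2022).

[2] S. Yagli and P. Cuff, Exact exponent for soft covering, arXiv:1801.00714 (2018).

[3] X. He, S. S. Pradhan and A. Winter, On the strong converse exponent and error exponent of the classical soft covering, arXiv:2409.18307 (2024).

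[4] S.-B. Li, H. Qiu and X. Zhang, Strong converse exponents of quantum soft covering and privacy amplification, arXiv:2608.16452 (2026).

[5] H.-C. Cheng, L. Gao, S.-B. Li and H. Qiu, Exponential analysis for trace-distance errors in quantum information theory, arXiv:2611.34468 (2026).

[6] M. Mosonyi, Z. Szilágyi and M. Weiner, On the error exponents of binary state discrimination with composite hypotheses, arXiv:2011.04645 (2020).

[7] S. Finski, Submultiplicative norms and filtrations on section rings, arXiv:2210.03039 (2022).

[8] T. Darvas, C. H. Lu and Y. A. Rubinstein, Quantization in geometric pluripotential theory, *Comm. Pure Appl. Math.* 73 (2020).

[9] M. Nussbaum and A. Szkoła, The Chernoff lower bound for symmetric quantum hypothesis testing, *Ann. Statist.* 37 (2009).

[10] M. Tomamichel, M. Berta and M. Hayashi, Relating different quantum generalizations of the conditional Rényi entropy, *J. Math. Phys.* 55, 082206 (2014).

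[11] D. Sutter, M. Berta and M. Tomamichel, Multivariate trace inequalities, *Comm. Math. Phys.* 352 (2017).

[12] E. A. Poletsky, Plurisubharmonic functions as solutions of variational problems, *Proc. Sympos. Pure Math.* 52, Part 1 (1991).

[13] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, 1990.
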